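\documentclass[12pt,journal,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\p}{\mathsf{p}}
\newcommand{\cg}{\mathsf{c}}
\newcommand{\Rp}{R_\p}
\newcommand{\Rc}{R_\cg}
\newcommand{\Rf}{R_\mathsf{f}}
\newcommand{\Wp}{W_\p}
\newcommand{\Wc}{W_\cg}
\newcommand{\Yp}{Y_\p}
\newcommand{\Yc}{Y_\cg}
\newcommand{\Tc}{T_\cg}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\rg}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\allowdisplaybreaks

\title{The Two-user Causal Cognitive Interference Channel with an Out-of-band Link: No Computable Constant Gap Result for Gaussian Noise and Finite Constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether constant gap capacity results for the two-user interference channel extend to the injective semi-deterministic channel with unilateral source cooperation. For the scalar Gaussian channel two such results are known. One allows arbitrary input constellations but no cooperation. The other allows cooperation but constrains only the input powers. It is shown that they have no computable common generalization.

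The channel considered is the scalar Gaussian interference channel with arbitrary finite input constellations and a noiseless out-of-band link of rate $\Rf$ from the primary to the cognitive source. No algorithm approximates the maximum of $2\Rp+\Rc$ over the capacity region, for all such channels, to within a constant number of bits. The same holds for every computable gap that is $o(\Rf)$, whereas a gap of $\Rf+1$ bits is attained by disregarding the link. Hence no effectively listable family of outer bounds is tight to within a constant on this class. The impossibility also holds for noiseless additive channels, whose capacity region has a single-letter formula both without cooperation and with non-causal cognition.
\end{abstract}

\section{Introduction}
In the Causal Cognitive Interference Channel (CCIC) a primary source PTx and a cognitive source CTx send independent messages to their destinations, the PRx and the CRx. The CTx overhears the PTx. It may use what it learns to relay the primary message or to protect its own.

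Exact capacity regions of interference channels are rarely known, and much of the theory aims instead at bounds that differ by a constant number of bits. Without cooperation this approach rests on one structural property: a destination that knows its own signal can recover the interference. Channels with this property are called Injective Semi-Deterministic (ISD). For them a single pair of bounds works for all input alphabets \cite{TT}. Cardone, Tuninetti and Knopp \cite{CTK} derived the missing outer bounds on $2\Rp+\Rc$ and $\Rp+2\Rc$ for the ISD CCIC, and obtained a constant gap in the symmetric Gaussian case with power constraints. This raises the question of which further bounds complete the picture for the whole ISD class.

We show that no effectively listable collection of bounds does so. The obstruction concerns the best bound on $2\Rp+\Rc$, and it is already present for scalar Gaussian interference with finite constellations and an out-of-band cooperation link.

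\subsection{Related past work}
\subsubsection{Channels without cooperation}
El Gamal and Costa \cite{EGC} found the capacity region of the injective deterministic interference channel. Etkin, Tse and Wang \cite{ETW} approximated the Gaussian one to within one bit. Telatar and Tse \cite{TT} unified the two results. In Gaussian noise their gap is half a bit per user and real dimension for every input distribution, so their theorem covers arbitrary constellations.

\subsubsection{Channels with source cooperation}
Under power constraints, constant gap results are known for the sum-capacity with reciprocal in-band cooperation \cite{PV} and for the capacity region of the symmetric Gaussian CCIC \cite{CTKS,CTK}. With out-of-band links of any rates, Wang and Tse \cite{WT} approximated the capacity region to within $6.5$ bits for all channel gains. For nonlinear injective deterministic channels, exact regions are known with output feedback \cite{ST} and for a Z-channel with partial cribbing \cite{KOP}. The deterministic channel with non-causal cognition is also solved \cite{RTD}.

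\subsubsection{Uncomputable capacities}
Li \cite{Li} proved that network coding is undecidable. The closest work to ours is that of Wydaeghe \cite{Wyd}, who used $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} to construct scalar Gaussian relay networks and interference channels with noncomputable capacity. Those networks have many nodes, and the additive error that he rules out grows with the number of nodes. For two users, \cite[Section 1]{Wyd} reports recent uncomputability results for general discrete channels: one by Peng for one-sided interference, and one for deterministic interference. Their instances cannot be injective deterministic, by \cite{EGC}, and no unbounded gap can occur for the scalar Gaussian channel without cooperation, by \cite{TT}. Our result lies inside this well-behaved class, with one cooperation link added.

Our source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. We also use the Friedgut--Kalai--Naor theorem \cite{FKN} as a dictatorship test, as is customary for probabilistically checkable proofs. Lemma~\ref{lem:rigid} is an approximate, nonlinear relative of the MacWilliams extension theorem. The idea of packing many constraints into two sessions appears, for wired networks, in \cite{KATW}.

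\subsection{Contributions}
All results concern a one-way out-of-band link of rate $\Rf$ and arbitrary finite input alphabets.
\begin{enumerate}
\item For the scalar Gaussian channel, and for a noiseless additive channel, we prove that $\max\{2\Rp+\Rc\}$ cannot be computed to within any computable gap that is $o(\Rf)$. In particular, the ISD CCIC has no computable analogue of the Telatar--Tse theorem.
\item We show that the linear order is the right one for the Gaussian channel, since a gap of $\Rf+1$ bits is attainable.
\item We identify the mechanism. Near one rate pair, any code must keep part of the CTx signal independent of the overheard message, although the CTx knows that message. The CTx then behaves as two separate encoders whose signals are combined by a nonlinear rule built into its constellation. The combined channel need not be injective.
\end{enumerate}

\subsection{Paper organization}
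Section~\ref{sec:model} defines the channels. Section~\ref{sec:main} records what follows from known results and states the main theorem. Section~\ref{sec:wiring} proves that a combinatorial problem on codebooks is undecidable. Section~\ref{sec:gap} embeds this problem in a noiseless channel and then in a Gaussian one. Section~\ref{sec:concl} concludes. Two lemmas are proved in the Appendices.

\subsection{Notation}
Logarithms are in base $2$ and $h_2$ is the binary entropy function. We write $[n_1:n_2]=\{n_1,\dots,n_2\}$ and $\rg{Q}=[0:Q-1]$. Hamming distance is $\dH$, addition modulo two is $\oplus$, and $(x\circ\tau)_i=x_{\tau(i)}$. We omit the blocklength superscript $n$ when no confusion can arise. In each proof, $o(1)$ refers to the limit of one named parameter. It stands for a computable bound that tends to zero \emph{uniformly in $n$ and in the code}, and $o(n)$ means $n\cdot o(1)$.

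\section{System Model}
\label{sec:model}

\subsection{The ISD channel with an out-of-band link}
The messages $\Wp$ and $\Wc$ are independent and uniform, with rates $\Rp$ and $\Rc$. At time $i$ the PTx sends a pair $(X_{\p i},X_{\mathsf{f}i})$ that is a function of $\Wp$. Here $X_{\mathsf{f}i}\in\{0,1\}^{\Rf}$, with $\Rf$ an integer. The CTx observes $X_{\mathsf{f}i}$ and sends $X_{\cg i}(\Wc,X_\mathsf{f}^{i-1})$. The destinations observe
\[
\Yp=f_\p(X_\p,\Tc),\qquad \Yc=f_\cg(X_\cg,T_\p).
\]
The signals $T_\p$ and $\Tc$ are the outputs of independent memoryless channels with inputs $X_\p$ and $X_\cg$, and each function is injective in its second argument. This is the ISD CCIC of \cite[Section II-B]{CTK} with $T_\mathsf{f}=X_\mathsf{f}$. The capacity region is defined by vanishing average error probability. We study
\[
\Sigma:=\max\{2\Rp+\Rc : (\Rp,\Rc)\text{ is in the capacity region}\}.
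\]

\subsection{The Gaussian noise channel}
The \emph{Gaussian channel} is
\begin{equation}
\Yp=X_\p+gX_\cg+Z_\p,\qquad \Yc=gX_\p+X_\cg+Z_\cg .
\label{eq:gauss}
\end{equation}
The noises are independent standard real Gaussians and $g\in(0,1)$ is rational. The inputs range over finite constellations $\mathcal X_\p,\mathcal X_\cg\subset\mathbb Z$. A channel is specified by $(g,\mathcal X_\p,\mathcal X_\cg,\Rf)$.

\subsection{The layered channel}
In the \emph{layered channel} the inputs $X_\p=(p_2,p_1,p_0)$ and $X_\cg=(c_1,c_0)$ range over given finite sets of tuples of nonnegative integer vectors, and
\begin{equation}
\Yp=(p_2,\;p_1,\;p_0+c_1),\qquad \Yc=(p_2+c_1,\;p_1+c_0).
\label{eq:layer}
\end{equation}
This channel is injective deterministic. Its capacity region is given by \cite{EGC} when $\Rf=0$, and by \cite{RTD} when the CTx knows $\Wp$ in advance.

\begin{defi}[Computable gap]
An algorithm has \emph{gap} $\gamma:\mathbb N\to\mathbb N$ on a class of channels if, for each channel in the class, it halts and returns a rational number within $\gamma(\Rf)$ of $\Sigma$.
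\end{defi}

Single-letter bounds whose auxiliary variables have computable cardinality bounds can be evaluated to any accuracy. A pair of such bounds within a constant number of bits per user therefore yields an algorithm with constant gap.

\section{Bounds on the computable gap}
\label{sec:main}

\subsection{Known results and some consequences}
An $n$-letter \emph{strategy} consists of independent finite-valued random variables $\Wp,\Wc$, a function $V(\Wp)\in\{0,1\}^{n\Rf}$, and inputs $X_\p^n(\Wp)$ and $X_\cg^n(\Wc,V)$. Its \emph{value} is
\[
\tfrac1n\left[2I(\Wp;\Yp^n)+I(\Wc;\Yc^n)\right].
\]
Independent repetition of a strategy does not change its value.

\begin{lemma}\label{lem:multi}
$\Sigma$ is the supremum of the values of all strategies.
\end{lemma}
\begin{IEEEproof}
A code is a strategy with $V=X_\mathsf{f}^n$, so Fano's inequality gives one direction. For the other, treat one use of a strategy as a super-symbol and draw independent i.i.d.\ codebooks with the laws of $\Wp$ and $\Wc$. The PTx sends the index $V$ of each super-symbol during the preceding one. Each destination treats the other codeword as noise.
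\end{IEEEproof}

\begin{prop}\label{prop:easy}
On the Gaussian channels \eqref{eq:gauss} there is an algorithm with gap $\Rf+1$.
\end{prop}
\begin{IEEEproof}
Let $\Sigma_0$ be the value of $\Sigma$ when the link is removed. For any strategy,
\[
I(\Wp;\Yp)\le n\Rf+I(\Wp;\Yp|V),\qquad I(\Wc;\Yc)\le I(\Wc;\Yc|V).
\]
Conditioned on a value of $V$, the strategy uses no cooperation. Hence $\Sigma_0\le\Sigma\le\Sigma_0+2\Rf$. The single-letter outer bound of \cite{TT} is within $1/2$ bit per user of the capacity region without cooperation. It locates $\Sigma_0$ in an interval of length $3/2$ with computable endpoints. Return the midpoint of the resulting interval for $\Sigma$, to accuracy $1/4$.
\end{IEEEproof}

\subsection{Main result}
\begin{theorem}\label{th:main}
From a Turing machine $\mathcal M$ one can compute positive integers $c,Q,\Sigma^\star$ and, for every $m\ge1$, a Gaussian channel \eqref{eq:gauss} with finite constellations and $\Rf=mc$, such that:
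\begin{enumerate}
\item if $\mathcal M$ halts, then $\Sigma\ge m\Sigma^\star-1$;
\item if $\mathcal M$ does not halt, then $\Sigma\le m\Sigma^\star-m/Q+1$.
\end{enumerate}
The same holds for layered channels \eqref{eq:layer}, without the terms $\pm1$.
\end{theorem}

\begin{cor}\label{cor:main}
Let $\gamma:\mathbb N\to\mathbb N$ be computable with $\gamma(R)/R\to0$, for example a constant. On each of the classes \eqref{eq:gauss} and \eqref{eq:layer}:
\begin{enumerate}
\item no algorithm has gap $\gamma$;
\item no algorithm, given the channel, prints a finite or infinite list of valid rational upper bounds on $\Sigma$ one of which is always at most $\Sigma+\gamma(\Rf)$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Suppose an algorithm as in 2) exists. Given $\mathcal M$, find $m$ with $m/Q>\gamma(mc)+2$ and run the algorithm on the channel of Theorem~\ref{th:main}. It prints a number below $m\Sigma^\star-1$ if and only if $\mathcal M$ does not halt. The non-halting machines would then be recursively enumerable, which is false. An algorithm as in 1) gives one as in 2) for the function $2\gamma$.
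\end{IEEEproof}

The next two sections prove Theorem~\ref{th:main}.

\section{An undecidable wiring problem}
\label{sec:wiring}
A \emph{wiring instance} is a finite set $\mathcal A$ with maps $\pi:\mathcal A\to\{0,1\}^c$ and $\rho,\lambda:\mathcal A\to\{0,1\}^b$. The maps act letter by letter on $\mathcal A^n$.

\begin{defi}
A codebook $\mathcal F\subseteq\mathcal A^n$ is an \emph{exact solution} if $\pi$ maps it bijectively onto $\{0,1\}^{cn}$ and there are a permutation $\tau$ of the $bn$ coordinates and a vector $\xi$ such that
\begin{equation}
\lambda(a)=(\rho(a)\circ\tau)\oplus\xi\qquad\text{for all }a\in\mathcal F.
\label{eq:exact}
\end{equation}
It is an \emph{$\eta$-solution} if $|\pi(\mathcal F)|\ge2^{(c-\eta)n}$ and
\begin{equation}
\dH(\rho(a),\rho(a'))\le \dH(\lambda(a),\lambda(a'))+\eta n\qquad\text{for all }a,a'\in\mathcal F.
\label{eq:approx}
\end{equation}
\end{defi}

\begin{theorem}\label{th:wiring}
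From a Turing machine one can compute a wiring instance and a rational $\eta\in(0,1]$ with the following properties. If the machine halts, there is an exact solution for some $n$. Otherwise there is no $\eta$-solution for any $n$.
\end{theorem}

\subsection{Subgroup tests}
A \emph{test} consists of a finite alphabet $\mathcal S$, a finite set $\mathcal K$ of words over $\mathcal S$, and a family $\mathcal D$ of subsets of $\mathcal K$. Given permutations $(\sigma_s)_{s\in\mathcal S}$ of $[1:n]$, let $i\cdot w$ be the image of $i$ under the letters of $w$, applied from left to right. The point $i$ \emph{passes} if $\{w\in\mathcal K:i\cdot w=i\}\in\mathcal D$.

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]\label{th:bclv}
From a Turing machine one can compute a test and a rational $\kappa>0$ with the following properties. If the machine halts, there are $n$ and permutations for which every point passes. Otherwise, for every $n$ and all permutations, at least $\kappa n$ points fail.
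\end{theorem}

The tests of \cite{BCLV} have several challenges and use words in a free group. To obtain the form above, first let $\mathcal D$ consist of the patterns that satisfy every challenge of positive probability. Next, replace each $s^{-1}$ by a new letter $\bar s$, and add the word $s\bar s$ to $\mathcal K$ and to every member of $\mathcal D$. If a fraction $\epsilon$ of the points fail, then $\sigma_{\bar s}$ and $\sigma_s^{-1}$ differ on a fraction at most $\epsilon$. It thus suffices to divide $\kappa$ by one plus the total length of the words. We may assume $\mathcal D\ne\emptyset$, since otherwise any fixed test that always fails can be used.

\subsection{Construction}
Let $r=2|\mathcal K|+1$, and let $\mathcal W$ be the set of suffixes of words in $\mathcal K$, including the empty word $\emptyset$. A letter of $\mathcal A$ consists of:
\begin{itemize}
\item a \emph{label} $(\mathcal P,j,(j_w)_{w\in\mathcal K\setminus\mathcal P})$, where $\mathcal P\in\mathcal D$, the colors $j,j_w$ lie in $[1:r]$, and $j_w\ne j$;
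\item bits $z$, $z_s$ for $s\in\mathcal S$, and $u^l_w$ for $l\in[0:r]$ and $w\in\mathcal W$.
\end{itemize}
The bits are required to satisfy
\begin{equation}
u^0_\emptyset=u^j_\emptyset,\qquad
u^1_w=u^1_\emptyset\ \ (w\in\mathcal P),\qquad
u^0_w=u^{j_w}_w\ \ (w\in\mathcal K\setminus\mathcal P).
\label{eq:local}
\end{equation}
The map $\pi$ returns the \emph{free bits} $(z,u^1_\emptyset,\dots,u^r_\emptyset)$, so $c=r+1$. In a word $a\in\mathcal A^n$, each named bit becomes a vector of length $n$, which we call a \emph{stream}.

Define \emph{levels} $(\rho_e,\lambda_e)$, $e\in[1:E]$, each a pair of maps $\mathcal A\to\{0,1\}$, in the following order:
\begin{enumerate}
\item[(a)] $(\ell,0)$, for each bit $\ell$ of a fixed binary encoding of the label;
\item[(b)] $(z,z_s)$, for each $s\in\mathcal S$;
\item[(c)] $(u^l_w,u^l_{sw})$, for each $l$ and each $sw\in\mathcal W$, by increasing length of $w$;
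\item[(d)] $(z\oplus u^l_w,\ z_s\oplus u^l_{sw})$, for each $l$ and each $sw\in\mathcal W$.
\end{enumerate}
For an integer $\Lambda\ge2$ to be chosen, let $\rho$ list $\Lambda^{E-e}$ copies of each $\rho_e$, and let $\lambda$ list as many copies of each $\lambda_e$. Put $\eta=1/\Lambda$.

\subsection{The halting case}
Take permutations of $[1:n]$ for which every point passes. The graph joining $i$ to $i\cdot w\ne i$, for $w\in\mathcal K$, has degrees below $r$. It therefore has a proper coloring $j(\cdot)$ with $r$ colors. Give position $i$ the label with $\mathcal P=\{w\in\mathcal K:i\cdot w=i\}$, $j=j(i)$ and $j_w=j(i\cdot w)$. For each choice of the $cn$ free bits set
\[
u^0_\emptyset(i)=u^{j(i)}_\emptyset(i),\qquad z_s(i)=z(i\cdot s),\qquad u^l_w(i)=u^l_\emptyset(i\cdot w).
\]
Then \eqref{eq:local} holds. At levels (a), both $\rho_e$ and $\lambda_e$ are constant on the codebook. At the other levels, $\lambda_e(a)=\rho_e(a)\circ\sigma_s$. The codebook is thus an exact solution.

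\subsection{The non-halting case}
We use the following lemma, proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Let $X,Y$ be random vectors in $\{0,1\}^n$ with $H(X)\ge(1-\epsilon)n$. Suppose that $\dH(x,x')\le\dH(y,y')+\epsilon n$ for all $(x,y)$ and $(x',y')$ in the support of $(X,Y)$. Then, as $\epsilon\to0$, there is a permutation $\tau$ with $H(Y\oplus(X\circ\tau))=o(n)$.
\end{lemma}

Let $\mathcal F$ be an $\eta$-solution. By discarding words we may assume that $\pi$ is injective on $\mathcal F$. In this subsection $o(1)$ refers to $\Lambda\to\infty$; note that $\mathcal A$, $\pi$ and $E$ do not depend on $\Lambda$. Call a subset of $\mathcal F$ \emph{large} if it has $2^{cn-o(n)}$ elements. Say that level $e$ is \emph{settled} on a subset if $\lambda_e(a)=(\rho_e(a)\circ\tau_e)\oplus\xi_e$ there, for a fixed permutation $\tau_e$ and a fixed vector $\xi_e$.

\emph{Step 1: all levels are settled on a large subset.}
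Suppose that the levels before $e$ are settled on a large subset $\mathcal F'$. They contribute equally to the two sides of \eqref{eq:approx}. Dividing by $\Lambda^{E-e}$ and bounding the later levels trivially gives, on $\mathcal F'$,
\begin{equation}
\dH(\rho_e(a),\rho_e(a'))\le\dH(\lambda_e(a),\lambda_e(a'))+3n/\Lambda .
\label{eq:onelevel}
\end{equation}
At a level of type (a) we have $\lambda_e=0$, so $\rho_e$ takes $2^{o(n)}$ values on $\mathcal F'$. Restricting to the most frequent value settles the level.

At any other level the labels are already constant. By \eqref{eq:local} and the settled levels, each stream that appears in $\rho_e$ consists of $n$ distinct free bits, each plus a constant. The streams $z$ and $u^l_w$ use different free bits. Hence on $\mathcal F'$ the vector $\rho_e(a)$ is given by a surjective affine map of $\pi(a)$ onto $\{0,1\}^n$. For $a$ uniform on $\mathcal F'$ it has entropy $n-o(n)$. By \eqref{eq:onelevel} and Lemma~\ref{lem:rigid}, there is a permutation $\tau_e$ for which $\lambda_e(a)\oplus(\rho_e(a)\circ\tau_e)$ has entropy $o(n)$. Its most frequent value has probability $2^{-o(n)}$. Restricting to that value settles the level on a large subset.

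\emph{Step 2: the permutations pass the test.}
Let $\mathcal F'$ be the final subset. Suppose that some affine equations in the free bits hold on $\mathcal F'$, that each has a nonzero linear part, and that each free bit occurs in at most four of them. Their rank is at least a quarter of their number. The rank is also at most $cn-\log|\mathcal F'|$. So there are only $o(n)$ such equations.

Let $\sigma_s$ be the permutation of level (b) for $s$. For given $l$ and $sw$, let $\tau$ and $\tau'$ be the permutations of levels (c) and (d). Combining the three levels shows that, for each $i$, the sum
\[
z(\sigma_s(i))\oplus z(\tau'(i))\oplus u^l_w(\tau(i))\oplus u^l_w(\tau'(i))
\]
is constant on $\mathcal F'$. Its linear part is nonzero unless $\sigma_s(i)=\tau'(i)=\tau(i)$. Hence $\tau$ agrees with $\sigma_s$ outside $o(n)$ positions. By induction on the length of $w$, outside $o(n)$ positions $i$ the bit
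\[
u^l_w(i)\oplus u^l_\emptyset(i\cdot w)
\]
is constant on $\mathcal F'$ for all $l$ and $w$.

Consider such a position, with label $(\mathcal P,j,(j_w))$, and a word $w\in\mathcal K$. If $w\in\mathcal P$ and $i\cdot w\ne i$, then \eqref{eq:local} makes $u^1_\emptyset(i\cdot w)\oplus u^1_\emptyset(i)$ constant. If $w\notin\mathcal P$ and $i\cdot w=i$, it makes $u^j_\emptyset(i)\oplus u^{j_w}_\emptyset(i)$ constant. In both cases the linear part is nonzero, so each case occurs at $o(n)$ positions. At all remaining positions $\{w\in\mathcal K:i\cdot w=i\}=\mathcal P\in\mathcal D$.

Thus only $o(n)$ points fail. We can compute a value of $\Lambda$ for which this bound is below $\kappa n$. For that value, Theorem~\ref{th:bclv} shows that an $\eta$-solution exists only if the machine halts. This proves Theorem~\ref{th:wiring}.

\section{From the wiring problem to the Gaussian channel}
\label{sec:gap}

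\begin{theorem}\label{th:layer}
From a wiring instance and a rational $\eta\in(0,1]$ one can compute a layered channel with $\Rf=c$, and positive integers $Q$ and $\Sigma^\star$, with the following properties. If the instance has an exact solution, then $\Sigma\ge\Sigma^\star$. If it has no $\eta$-solution, then $\Sigma\le\Sigma^\star-1/Q$.
\end{theorem}

\subsection{The channel}
Put $k=|\mathcal A|$, $t=k+2$ and $L=\lceil2c(c+1)/\eta\rceil$. Let $q$ be a power of two with
\begin{equation}
q^{\eta}\ge2k^24^L ,
\label{eq:q}
\end{equation}
and put $K=q^{2b}$. Let $Q\ge\max\{K,2^c\}$ be a power of two, to be chosen last.

The PTx and the CTx choose, respectively,
\begin{align*}
&A'\in\mathcal A,\quad P\in\rg Q,\quad S\in\rg K,\quad J\in\rg{Q^2}^t,\\
&A\in\mathcal A,\quad U,B\in\rg q^{[1:b]\times\{0,1\}},\quad D\in\rg Q^{k-1},\quad F\in\rg Q .
\end{align*}
The arrays $U$ and $B$ have $b$ rows of two \emph{cells}. The letter $A$ selects one cell from each row:
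\[
U_\rho:=\big(U_{j,\rho(A)_j}\big)_{j\in[1:b]},\qquad B_\lambda:=\big(B_{j,\lambda(A)_j}\big)_{j\in[1:b]} .
\]
We identify arrays with integers in $\rg K$, selections with integers in $\rg{q^b}$, and $\Pi:=\pi(A)$ with an integer in $\rg{2^c}$. Let $\iota\in\rg Q^{\mathcal A}$ be the vector with $U_\rho$ in position $A$ and the entries of $D$, in order, in the other positions. Let $e_{A'}$ be the unit vector in position $A'$. Define
\[
\Tc:=(\Pi,B_\lambda,\iota)\in\rg Q^t,\qquad G:=\iota+Pe_{A'} .
\]
The outputs are
\begin{equation}
\Yp=(J,\;S,\;\Pi,\;B_\lambda,\;G),\qquad
\Yc=(J+\Tc,\;U,\;D,\;KF+B+S).
\label{eq:chan}
\end{equation}
This is a layered channel, with
\[
p_2=J,\quad p_1=(0,0,S),\quad p_0=(0,0,Pe_{A'}),\quad c_1=\Tc,\quad c_0=(U,D,KF+B).
\]
If several choices give the same input, we represent that input by a fixed one of them. Finally, put
\[
\Rp^\star:=c+\log(KQ^{2t+1}),\qquad \Rc^\star:=\log(KQ^k),\qquad \Sigma^\star:=2\Rp^\star+\Rc^\star .
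\]

The components have the following roles. The signal $J$ hides $\Tc$ from the CRx. The signals $P$ and $D$ collide at the PRx unless $A=A'$. The array $B$ lies below the interference $S$ at the CRx, where it acts as a dither.

\subsection{Transmission strategy}
Let $\mathcal F\subseteq\mathcal A^n$ be an exact solution. The primary message consists of $V\in\{0,1\}^{cn}$ and of uncoded sequences $P,S,J$. Both sources use the word $A=A'\in\mathcal F$ with $\pi(A)=V$. The cognitive message consists of uncoded sequences $U,D,F$. Index the rows of the sequences $U$ and $B$ by $j\in[1:bn]$. With $\tau$ and $\xi$ as in \eqref{eq:exact}, the CTx sets
\[
B_{j,x}=U_{\tau(j),\,x\oplus\xi_j},\qquad x\in\{0,1\}.
\]
Then $B_\lambda=U_\rho\circ\tau$ for every word of $\mathcal F$.

The CRx reads $U$ and $D$, computes $B$, and obtains $F$ from $KF+B+S$. The PRx reads $J$, $S$ and $V$, and so knows $A$. It obtains $U_\rho$ from $B_\lambda$. It then obtains $P$ from the entries of $G$ in the positions $A$, which equal $U_\rho+P$. No errors occur, so the strategy has value $\Sigma^\star$.

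\subsection{Outer bound}
Consider a strategy with value greater than $\Sigma^\star-1/Q$. We show that an $\eta$-solution exists if $Q$ is large enough. By repetition we may assume $n\ge Q$. In this subsection $o(1)$ refers to $Q\to\infty$. The constants in $O(\cdot)$ are computable from the instance, $\eta$ and $q$, and do not depend on $Q$. All symbols denote sequences of length $n$. We use throughout that the CTx input and $\Wp$ are independent given $V$.

Put $r_\p=I(\Wp;\Yp)/n$ and $r_\cg=I(\Wc;\Yc)/n$, and define the nonnegative quantities
\begin{align*}
\Delta_1&:=\log(KQ^{2t})-\tfrac1nH(J,S|V),\\
\Delta_2&:=\log(KQ^{k-1})-\tfrac1nH(U,D),\\
\Delta_3&:=\tfrac1nI(V;\Yc|\Wc),\\
\zeta&:=\tfrac1n\textstyle\sum_i\mathbb P[A_i\ne A'_i],\qquad \mu:=h_2(\zeta)+\zeta\log k .
\end{align*}
Since $A$ and $A'$ are independent given $V$, we have $H(A'|V)\le H(A'|A)$ and $H(A|V)\le H(A|A')$. Fano's inequality gives
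\begin{equation}
H(A'|V)\le n\mu,\qquad H(A|V)\le n\mu .
\label{eq:fano}
\end{equation}

\emph{Step 1: the cut-set and sum-rate bounds are nearly tight.}
From $I(\Wp;\Yp)\le H(V)+H(A',P,S,J|V)$ we get
\begin{equation}
r_\p\le\Rp^\star+\mu-\Delta_1 .
\label{eq:cut}
\end{equation}
At the CRx we have $H(\Yc|\Wc,V)=H(J,S|V)$ and
\[
H(\Yc)\le H(U,D)+n\log\big((Q^2+Q)^tK(Q+1)\big).
\]
Since $I(\Wc;\Yc)=H(\Yc)-H(\Yc|\Wc,V)-n\Delta_3$, it follows that
\begin{equation}
r_\cg\le\Rc^\star+\Delta_1-\Delta_2-\Delta_3+o(1).
\label{eq:sum}
\end{equation}
Now use $2r_\p+r_\cg\ge\Sigma^\star-o(1)$. Twice \eqref{eq:cut} plus \eqref{eq:sum} gives the first inequality below. Subtracting the sum of \eqref{eq:cut} and \eqref{eq:sum} gives the second:
\begin{equation}
\Delta_1+\Delta_2+\Delta_3\le2\mu+o(1),\qquad r_\p\ge\Rp^\star-\mu-o(1).
\label{eq:tight}
\end{equation}

\emph{Step 2: the sources agree on $A$, and $\Pi$ has nearly full entropy.}
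When $A_i=A'_i$, the vector $G_i$ takes at most $(Q+q^b)^k$ values. Otherwise its entry in position $A_i$ is below $q^b$, and it takes at most $kq^b(2Q)^{k-1}$ values. Hence
\[
\tfrac1nH(G)\le(k-\zeta)\log Q+h_2(\zeta)+O(\zeta)+o(1),
\]
and
\begin{equation}
\tfrac1nH(\Yp)\le\log(KQ^{2t})+\tfrac1nH(\Pi)+b\log q+\tfrac1nH(G).
\label{eq:hyp}
\end{equation}
Next, $I(V;U,D)\le I(V;U,D|\Wc)\le n\Delta_3$. By \eqref{eq:fano},
\[
\tfrac1nH(U,D|V,A)\ge\log(KQ^{k-1})-\Delta_2-\Delta_3-\mu .
\]
Given $A$, the vector $\iota$ determines $D$ and half of the cells of $U$. Therefore
\begin{equation}
\tfrac1nH(\Yp|\Wp)=\tfrac1nH(\Tc|V)\ge\tfrac1nH(D,U_\rho|V,A)\ge\log(q^bQ^{k-1})-\Delta_2-\Delta_3-\mu .
\label{eq:hcond}
\end{equation}
Subtract \eqref{eq:hcond} from \eqref{eq:hyp} and apply both parts of \eqref{eq:tight}. The result is
\[
\big(c-\tfrac1nH(\Pi)\big)+\zeta\log Q\le4\mu+h_2(\zeta)+O(\zeta)+o(1).
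\]
The right side is bounded and both terms on the left are nonnegative. So $\zeta=O(1/\log Q)$, and hence $\mu=o(1)$. Substituting back,
\begin{equation}
H(\Pi)\ge nc-o(n),\qquad \Delta_1+\Delta_2+\Delta_3=o(1),\qquad r_\p\ge\Rp^\star-o(1).
\label{eq:small}
\end{equation}

\emph{Step 3: the selected cells of $B$ nearly determine those of $U$.}
Let $\Gamma=(V,A',J,S)$ and $\Gamma'=(A,D,B_\lambda)$. The first is a function of $\Wp$, and the second is independent of $\Wp$ given the first. Together they determine every component of $\Yp$ except $G$. Therefore
\begin{align*}
nr_\p&\le H(\Gamma)+I(\Wp;\Yp|\Gamma,\Gamma')\\
&=H(\Gamma)+H(G|\Gamma,\Gamma')-H(U_\rho|V,\Gamma').
\end{align*}
By \eqref{eq:fano}, $H(\Gamma)\le n(\Rp^\star-\log Q+\mu)$. Given $(\Gamma,\Gamma')$, the vector $G_i$ takes at most $Q+q^b$ values if $A_i=A_i'$, and at most $q^bQ$ values otherwise. So $H(G|\Gamma,\Gamma')\le n\log Q+o(n)$. With \eqref{eq:small} this gives $H(U_\rho|V,\Gamma')=o(n)$. Since $H(V)\le nc$, for large $Q$ we have
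\begin{equation}
H(U_\rho|A,D,B_\lambda)\le n(c+1).
\label{eq:func}
\end{equation}

\emph{Step 4: the CTx cannot adapt $B$ to the overheard message.}
The following lemma is proved in Appendix~\ref{app:dither}.

\begin{lemma}\label{lem:dither}
Let $(V,S^n)$ be independent of $W$, with $S_i\in\rg K$. Let $X^n\in\rg{2K}^n$ be a function of $(V,W)$, and let $Y_i=X_i+S_i \bmod 2K$. Suppose that $H(S^n|V)\ge n(\log K-\epsilon)$ and $I(V;Y^n|W)\le n\epsilon$. Then $H(X^n|W)=o(n)$ as $\epsilon\to0$ with $K$ fixed.
\end{lemma}

Apply it with $W=\Wc$, $X=KF+B\bmod2K$ and $\epsilon=\max\{\Delta_1,\Delta_3\}$. The sequence $Y$ is a function of $\Yc$, and $B$ is a function of $X$. Thus $H(B|\Wc)=o(n)$. With $\Omega:=(U,B,D)$,
\[
I(A;\Omega)\le H(A|V)+I(V;\Omega|\Wc)\le n\mu+n\Delta_3+H(B|\Wc)=o(n).
\]
Together with \eqref{eq:small}, this gives
\begin{equation}
H(\Pi|\Omega)\ge nc-o(n).
\label{eq:pi}
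\end{equation}

\emph{Step 5: extraction of a codebook.}
For $a\in\mathcal A^n$ and a value $\omega=(u,\beta,d)$ of $\Omega$, let $u_\rho$ and $\beta_\lambda$ be the cells selected by $a$. Let $\mathcal F_\omega$ be the set of words $a$ for which the following probability is defined and satisfies
\[
\mathbb P[U_\rho=u_\rho\mid A=a,\ D=d,\ B_\lambda=\beta_\lambda]\ge2^{-nL}.
\]
By \eqref{eq:func} and Markov's inequality,
\begin{equation}
\mathbb P[A\notin\mathcal F_\Omega]\le(c+1)/L\le\eta/(2c).
\label{eq:markov}
\end{equation}

Call $\omega$ \emph{exceptional} if some pair $a,a'\in\mathcal F_\omega$ violates \eqref{eq:approx}. Fix $d$, and count the arrays $u$ that occur in an exceptional $\omega$. There are at most $k^{2n}$ choices of the violating pair. Write $d_\rho$ and $d_\lambda$ for its two Hamming distances, so that $d_\rho>d_\lambda+\eta n$. The two words together select $bn+d_\lambda$ cells of $\beta$. Once these cells are specified, each of the two selections from $u$ has at most $2^{nL}$ possible values. Those selections cover $bn+d_\rho$ cells of $u$ and leave $bn-d_\rho$ others. By \eqref{eq:q}, the count is at most
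\[
k^{2n}\,4^{nL}\,q^{2bn-\eta n}\le K^n2^{-n}.
\]
It follows that $H(U|D)\le1+n\log K-n\,\mathbb P[\Omega\text{ is exceptional}]$. On the other hand, $H(U|D)\ge n(\log K-\Delta_2)$. So $\Omega$ is exceptional with probability $o(1)$.

Now condition on whether both $A\in\mathcal F_\Omega$ and $\Omega$ is not exceptional. By \eqref{eq:markov},
\[
H(\Pi|\Omega)\le1+nc\Big(\frac{\eta}{2c}+o(1)\Big)+\max_\omega\log|\pi(\mathcal F_\omega)| ,
\]
where the maximum is over the non-exceptional $\omega$. By \eqref{eq:pi}, one of them satisfies
\[
\log|\pi(\mathcal F_\omega)|\ge n\big(c-\eta/2-o(1)\big).
\]
Compute a value of $Q$ for which \eqref{eq:func} holds and the last $o(1)$ is at most $\eta/2$. Then $\mathcal F_\omega$ is an $\eta$-solution. With Lemma~\ref{lem:multi}, this proves Theorem~\ref{th:layer}.

\subsection{Gap amplification and Gaussian noise}
Apply Theorem~\ref{th:layer} to the instance of Theorem~\ref{th:wiring}. Take $m$ parallel copies of the channel, with $\Rf=mc$. An $n$-letter strategy for the copies is an $mn$-letter strategy for one copy, and any strategy for one copy can be repeated $m$ times. So $\Sigma$ is multiplied by $m$. This proves Theorem~\ref{th:main} for layered channels.

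Read each of the vectors $p_2,p_1,p_0,c_1,c_0$ as the digits of one integer, in a base larger than twice the largest entry. The sums in \eqref{eq:layer} produce no carries, so the channel is unchanged. Let $M$ be an upper bound on these integers. For an integer $\theta$ with $\theta^2>2M$, take $g=\theta^{-2}$ and the constellation points
\[
X_\p=\theta(\theta^4p_2+\theta^2p_1+p_0),\qquad X_\cg=\theta(\theta^2c_1+c_0).
\]
Then \eqref{eq:gauss} becomes
\begin{align*}
\Yp&=\theta\bar Y_\p+c_0/\theta+Z_\p, & \bar Y_\p&:=\theta^4p_2+\theta^2p_1+(p_0+c_1),\\
\Yc&=\theta\bar Y_\cg+p_0/\theta+Z_\cg, & \bar Y_\cg&:=\theta^2(p_2+c_1)+(p_1+c_0).
\end{align*}
The integers $\bar Y_\p$ and $\bar Y_\cg$ are one-to-one functions of the layered outputs. The two channels have the same strategies. For either user and any strategy, dropping the subscript,
\[
I(W;Y^n)-I(W;\bar Y^n)\le I(W;Y^n|\bar Y^n)\le\frac n2\log\Big(1+\frac{M^2}{\theta^2}\Big),
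\]
because Gaussian vectors maximize entropy under a power constraint. In the other direction,
\[
I(W;\bar Y^n)-I(W;Y^n)\le\sum_iH(\bar Y_i|Y_i).
\]
Rounding $Y_i/\theta$ recovers $\bar Y_i$ unless the noise has magnitude at least $\theta/2-M/\theta$. Moreover, $\bar Y_i$ takes at most $(2M+1)^3$ values. By Fano's inequality the last sum is $o(n)$ as $\theta\to\infty$.

We can therefore compute a value of $\theta$ for which both bounds are at most $n/3$. By Lemma~\ref{lem:multi}, the values of $\Sigma$ for the two channels then differ by at most one bit. This completes the proof of Theorem~\ref{th:main}.

\subsection{Discussion}
In \cite{ST,CTK}, bounds on $2\Rp+\Rc$ are interpreted as measuring the resources that the sources leave unused for lack of coordination. In our channels \eqref{eq:cut} is a cut-set bound and \eqref{eq:sum} gives a sum-rate bound. Theorem~\ref{th:main} says that it is undecidable whether the point where they meet is essentially achievable, or whether an arbitrarily large number of bits is lost there.

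The scope of the result is as follows.
\begin{itemize}
\item {\bf Constellations.} They are large and depend on the Turing machine. We make no claim about a fixed family such as QAM. With power constraints alone, the same channel has a constant gap characterization \cite{WT}.
\item {\bf The link.} It is out of band. The converse allows the CTx to see all the link symbols in advance, but it uses the fact that the CTx does not overhear the rest of the PTx signal. The single-antenna in-band Gaussian model of \cite{CTK} with finite constellations is not covered.
\item {\bf Uniformity.} We rule out one algorithm for the whole class. We do not exhibit a single channel whose $\Sigma$ is a noncomputable number. We also do not decide whether some algorithm has gap $\epsilon\Rf+O(1)$ for a small fixed $\epsilon>0$.
\end{itemize}

\section{Conclusions}
\label{sec:concl}
The two-user scalar Gaussian interference channel can be approximated to within a constant for arbitrary constellations, or for cooperating sources under power constraints. We showed that no algorithm handles arbitrary finite constellations together with a one-way out-of-band link. For $\max\{2\Rp+\Rc\}$, disregarding the link gives a gap linear in its rate, and no computable sublinear gap is possible. Injectivity is therefore not enough for a computable constant gap theory of source cooperation. Such a theory must use more, for instance the form of the input constraint or a relation between the overheard signal and the interference.

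\appendices

\section{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}
We use two known facts.
\begin{itemize}
\item If $Y\in\{0,1\}^n$ has $H(Y)\ge n(1-\delta)$, it can be coupled with a uniform $\tilde Y$ so that $\mathbb E\,\dH(Y,\tilde Y)\le n\sqrt\delta$ \cite{Marton}.
\item If $\phi:\{0,1\}^n\to\{\pm1\}$ has Fourier weight at least $1-\delta$ on the characters of degree one, then it agrees with $\pm(-1)^{y_i}$, for some $i$ and some sign, on a fraction $1-O(\delta)$ of the inputs. The constant is absolute \cite{FKN}, \cite[Section 2.5]{OD}.
\end{itemize}

Given $Y$, the vector $X$ lies in a ball of radius $\epsilon n$. So $H(X|Y)=o(n)$ and $H(Y)\ge n-o(n)$. Couple $(X,Y)$ with a uniform $\tilde Y$ so that $\mathbb E\,\dH(Y,\tilde Y)=o(n)$, and put
\[
f_j(y):=\mathbb E[(-1)^{X_j}\mid\tilde Y=y]\in[-1,1].
\]
Obtain $\tilde Y'$ from $\tilde Y$ by flipping each bit independently with probability $1/4$. Given $(\tilde Y,\tilde Y')$, draw $(X,Y)$ and $(X',Y')$ independently from the corresponding conditional laws of the coupling. The hypothesis and the triangle inequality give $\mathbb E\,\dH(X,X')\le n/4+o(n)$. In terms of Fourier coefficients,
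\[
\sum_j\sum_{T\subseteq[1:n]}2^{-|T|}\hat f_j(T)^2=n-2\,\mathbb E\,\dH(X,X')\ge n/2-o(n).
\]
By Pinsker's inequality, $\sum_j\hat f_j(\emptyset)^2\le2\sum_j(1-H(X_j))=o(n)$. Let $w_j=\sum_{|T|=1}\hat f_j(T)^2$. Since $\mathbb Ef_j^2\le1$, the terms with $T\ne\emptyset$ contribute at most $w_j/2+(1-w_j)/4$ for each $j$. Hence
\[
\sum_j(1-w_j)=o(n).
\]

Let $\phi_j\in\{\pm1\}$ be the sign of $f_j$. Both $\phi_j$ and the degree-one part of $f_j$ are within squared $L^2$ distance $1-w_j$ of $f_j$. So $\phi_j$ has degree-one weight at least $1-4(1-w_j)$. Also,
\[
\mathbb P\big[(-1)^{X_j}\ne\phi_j(\tilde Y)\big]=\tfrac12(1-\mathbb E|f_j|)\le\tfrac12(1-w_j).
\]
The second fact now gives a map $\nu:[1:n]\to[1:n]$ and a vector $\xi$ with
\[
\mathbb E\,\dH\big(X,(\tilde Y\circ\nu)\oplus\xi\big)=o(n).
\]
Thus $H(X)\le|\nu([1:n])|+o(n)$, and $\nu$ agrees with a permutation $\nu'$ outside $o(n)$ positions. Replacing first $\nu$ by $\nu'$ and then $\tilde Y$ by $Y$ changes the expected distance by $o(n)$. Hence $H(X\oplus(Y\circ\nu'))=o(n)$, and we take $\tau$ to be the inverse of $\nu'$.

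\section{Proof of Lemma~\ref{lem:dither}}
\label{app:dither}
Let $\Gamma_i=(W,X^{i-1},S^{i-1})$, which determines $Y^{i-1}$. Since $X^n$ is a function of $(V,W)$,
\begin{equation}
\sum_iH(S_i|X_i,\Gamma_i)\ge H(S^n|V,W)\ge n(\log K-\epsilon).
\label{eq:d1}
\end{equation}
Moreover, $H(Y_i|X_i,\Gamma_i)=H(S_i|X_i,\Gamma_i)$ and $H(Y^n|V,W)=H(S^n|V,W)$. Therefore
\begin{equation}
\sum_iI(X_i;Y_i|\Gamma_i)\le H(Y^n|W)-H(Y^n|V,W)\le n\epsilon .
\label{eq:d2}
\end{equation}

Let $\mathsf U_x$ be the uniform law on $x+\rg K$ modulo $2K$. By \eqref{eq:d1}, the law of $Y_i$ given $(X_i,\Gamma_i)$ has average divergence at most $\epsilon$ from $\mathsf U_{X_i}$. By \eqref{eq:d2}, it has average divergence at most $\epsilon$ from the law of $Y_i$ given $\Gamma_i$. By Pinsker's inequality, the latter law is within average total variation distance $2\sqrt\epsilon$ of $\mathsf U_{X_i}$.

Distinct laws $\mathsf U_x$ are at distance at least $1/K$. Choosing the one nearest to the law of $Y_i$ given $\Gamma_i$ thus estimates $X_i$ from $\Gamma_i$ with average error probability at most $4K\sqrt\epsilon$. By Fano's inequality, $\sum_iH(X_i|\Gamma_i)=o(n)$. Finally,
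\begin{align*}
H(X^n|W)&=\sum_iH(X_i,S_i|\Gamma_i)-H(S^n|X^n,W)\\
&\le o(n)+n\log K-H(S^n|V,W)=o(n).
\end{align*}

\end{document}
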